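\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\one}{\mathbf 1}
\newcommand{\zero}{\mathbf 0}
\newcommand{\eps}{\varepsilon}

\title{Finding a Single Slater, Markov, or Bipartisan Winner\\ Needs Quadratically Many Quantum Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{tournament} records the outcome of one comparison for every pair among $n$ alternatives, and a \emph{tournament solution} selects a set of winners from it. Maiti and Dey proved that deterministic and zero-error randomized algorithms must query $\Omega(n^2)$ edges to list all winners under any of seven standard solutions, and they asked for the cost of finding just one winner. We prove that finding a single Slater, Markov, or bipartisan winner requires $\Omega(n^2)$ queries, even for bounded-error quantum algorithms. We also show that computing the Banks set requires $\Omega(n^{2-\eps})$ quantum queries for every fixed $\eps>0$, and that computing \emph{any} neutral solution contained in the top cycle requires $(1/4-o(1))n^2$ deterministic queries. Finally, when the top cycle is promised to have at most $k$ vertices, we show that all seven solutions have deterministic and randomized query complexity $\Theta(n+k^2)$. The bound of Maiti and Dey under this promise was $O(nk\log(2n/k))$.
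\end{abstract}

\section{Introduction}

Majority votes, round-robin competitions, and paired experiments all produce the same kind of data: for each two alternatives, a verdict on which is better. These verdicts form a \emph{tournament}, that is, an orientation of a complete graph. They may contain cycles, so there need not be an undefeated alternative. Social choice theory offers a range of \emph{tournament solutions}, each of which assigns a nonempty set of winners to every tournament. Among the best known are the Copeland, Slater, Markov, bipartisan, uncovered, and Banks sets, and the top cycle~\cite{BBH16}. We call these the \emph{seven solutions}.

\subsection{Motivation}

If each comparison requires a poll or an experiment, the natural cost of an algorithm is the number of edges it queries. Maiti and Dey~\cite{MD24} proved that computing any of the seven solutions costs $\Omega(n^2)$ queries, both for deterministic algorithms and for randomized algorithms that never err. For inputs whose top cycle is promised to have at most $k$ vertices, they gave an algorithm with
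\[
O\Big(nk+\frac{n\log(n/k)}{\log(k/(k-1))}\Big)=O\big(nk\log(2n/k)\big)
\]
queries.

These results leave several ways in which the quadratic cost might be avoided. One could ask for a single winner instead of all of them, or use a different solution; both questions are posed in~\cite{MD24}. One could also query in superposition. The hard instances of~\cite{MD24} hide decisive edges that quantum search finds with $O(n)$ queries, as Arora and Kumar point out~\cite{AK26}. Such relaxations sometimes help a great deal. One Copeland winner can be found with $\Theta(n^{3/2})$ quantum queries~\cite{GMPR26}, and one uncovered vertex with $\tilde O(\sqrt n)$~\cite{MPS23}.

\subsection{Our Contribution}

We strengthen both the lower and the upper bounds of Maiti and Dey.

\begin{itemize}
\item Our main result is that every bounded-error quantum algorithm that finds \emph{one} vertex of the Slater set [Theorem~\ref{thm:slater}], the Markov set [Theorem~\ref{thm:markov}], or the bipartisan set [Theorem~\ref{thm:bp}] makes $\Omega(n^2)$ queries. For these three solutions, finding one winner and finding all winners therefore both have complexity $\Theta(n^2)$ in the deterministic, randomized, and quantum models.

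\item Computing the Banks set requires $\Omega(n^{2-\eps})$ quantum queries for every fixed $\eps>0$ [Theorem~\ref{thm:banks}].

\item Computing any neutral tournament solution contained in the top cycle requires $(1/4-o(1))n^2$ deterministic queries [Theorem~\ref{thm:all}]. This covers the seven solutions. It also covers the four that are left open in~\cite{MD24}: the minimal covering set, the minimal extending set, the minimal TC-retentive set, and the tournament equilibrium set.

\item If the top cycle is promised to have at most $k$ vertices, then $n+\binom k2+O(k\log n)$ deterministic queries suffice for all seven solutions [Theorem~\ref{thm:ub}]. The order $n+k^2$ is optimal for each of them, even for bounded-error randomized algorithms. For the Copeland, Slater, and Markov sets, the bound is optimal among deterministic algorithms up to a factor $1+o(1)$ [Theorem~\ref{thm:lb}].
\end{itemize}

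The proofs of the main result construct tournaments in which the winners jump between two disjoint sets when a count over $\Theta(n^2)$ edges crosses a threshold. For the Slater and bipartisan sets, this is exactly a majority vote among these edges. For the Markov set the count is nonlinear, and we prove a version of the quantum lower bound for majority that tolerates this.

\subsection{Related Work}

The paper of Maiti and Dey~\cite{MD24} is our starting point. Earlier, Balasubramanian et al.~\cite{BRS97} showed that deciding whether there is a Condorcet winner takes exactly $2n-\lfloor\log_2 n\rfloor-2$ queries. Goyal et al.~\cite{GJR17} proved a quadratic deterministic lower bound for finding one Copeland winner. Beretta et al.~\cite{BNTV21} showed that this task takes $\Theta(\ell n)$ queries when the winner has $\ell\ge1$ losses; they make no promise about the top cycle.

The closest work in the quantum model is recent. Arora and Kumar~\cite{AK26} obtain $\Theta(n^2)$ for the whole Copeland set, $\Omega(n^{3/2})$ for the uncovered set, and $\tilde\Theta(n)$ for the top cycle. Gilani et al.~\cite{GMPR26} obtain $\Theta(n^{3/2})$ for one Copeland winner. Both papers use reductions from counting problems, as we do. We know of no earlier superlinear quantum lower bound for the Slater, Markov, bipartisan, or Banks set, and of no earlier quadratic lower bound, in any of the three models, for finding one winner of the first three.

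A quadratic bound for one winner is false for the Banks set, the uncovered set, and the top cycle. The standard random-pivot procedure picks a random vertex, keeps only its dominators, and repeats. It makes $O(n)$ queries in expectation, and its last pivot lies in all three sets. See Mande et al.~\cite{MPS23} for randomized and quantum algorithms that find an uncovered vertex.

We borrow the orbit-counting argument of Rivest and Vuillemin~\cite{RV76}, Conitzer's observation on similar candidates in Slater orders~\cite{Con06}, the layered Banks gadget of Brandt et al.~\cite{BFHM10}, and classical tree selection~\cite{Knu98}. Each is identified where it is used.

\subsection*{Organization}

Section~\ref{sec:prelim} gives definitions and the results we cite. Section~\ref{sec:lb} proves the lower bounds for general tournaments. Section~\ref{sec:small} treats small top cycles, and Section~\ref{sec:con} lists open problems.

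\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, and $|x|$ for the number of ones in a binary string $x$. For a weight function $w$ and a set $U$, let $w(U)=\sum_{u\in U}w(u)$.

\subsection{Tournaments and Tournament Solutions}

Let $T$ be a tournament on a set $V$ of $n$ vertices. We write $u\to v$ if $u$ beats $v$, and $A\to B$ if all vertices of $A$ beat all vertices of $B$. Put $g(u,v)=1$ if $u\to v$, $g(u,v)=-1$ if $v\to u$, and $g(u,u)=0$. Let $D(v)=\{u:v\to u\}$ and $\overline D(v)=\{u:u\to v\}$. A \emph{Condorcet winner} is a vertex with $\overline D(v)=\emptyset$. For odd $p$, the \emph{rotational tournament} on $\mathbb Z_p$ has $i\to j$ exactly when $j-i\in\{1,\dots,(p-1)/2\}$.

\begin{itemize}
\item \textbf{Copeland set:} the vertices that maximize $|D(v)|$.
\item \textbf{Slater set:} the \emph{cost} of a linear order of $V$ is the number of \emph{backward} edges, those going from a later vertex to an earlier one. A \emph{Slater order} has minimum cost. The Slater set consists of the first vertices of Slater orders.
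\item \textbf{Markov set:} the vertices that maximize $\pi(v)$, where $\pi$ is the unique probability distribution with
\begin{equation}\label{eq:balance}
|\overline D(v)|\,\pi(v)=\pi(D(v))\qquad\text{for all }v\in V.
\end{equation}
\item \textbf{Bipartisan set:} the support of the unique~\cite{LLL93,FR95} probability distribution $p$ with $\sum_u p(u)g(u,v)\ge0$ for all $v\in V$.
\item \textbf{Uncovered set:} the vertices $v$ for which no $u\ne v$ has $D(v)\subseteq D(u)$.
\item \textbf{Banks set:} the top vertices of the inclusion-maximal transitive subtournaments. It is contained in the uncovered set~\cite{BBH16}.
\item \textbf{Top cycle:} a nonempty set $C$ is \emph{dominant} if $C\to V\setminus C$. Dominant sets are nested, and $\TC(T)$ is the smallest one.
\end{itemize}

A solution $f$ is \emph{neutral} if it commutes with isomorphisms, and \emph{Smith-consistent} if $f(T)\subseteq\TC(T)$ for every $T$. The seven solutions are neutral and have the following stronger property.

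\begin{lemma}[{\cite[Lemma 4.1]{MD24}}]\label{lem:tc}
Each of the seven solutions $f$ satisfies $f(T)=f(T[\TC(T)])$.
\end{lemma}

For the top cycle itself this is immediate. To \emph{pad} a tournament is to add vertices that lose to all the old ones, with fixed edges among the new vertices. By Lemma~\ref{lem:tc}, padding changes none of the seven solutions. We will build hard instances of convenient sizes and pad them to $n$ vertices.

\subsection{Query Model}

A query returns the orientation of one edge. A quantum algorithm may make such queries in superposition. Randomized and quantum algorithms must be correct with probability at least $2/3$ on every legal input, and we count queries in the worst case. An algorithm \emph{finds a winner} of $f$ if it outputs some vertex of $f(T)$. Quantum lower bounds also hold for randomized and deterministic algorithms.

In each of our reductions, every edge of a tournament $T_x$ depends on at most one bit of a string $x$. A query to $T_x$ can then be simulated by $O(1)$ queries to $x$.

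\subsection{Lower Bound Tools}

The first tool is a special case of the adversary theorem of Ambainis.

\begin{lemma}[\cite{Amb02}]\label{lem:amb}
Let $X,Y\subseteq\{0,1\}^N$ be nonempty and disjoint. Suppose every string in either set is at Hamming distance one from at least $\delta$ strings in the other. Then distinguishing $X$ from $Y$ takes $\Omega(\delta)$ quantum queries. In particular, deciding whether $|x|\ge N/2$ takes $\Omega(N)$ quantum queries.
\end{lemma}

\begin{lemma}[\cite{BS13}]\label{lem:ksum}
Fix $r\ge2$, and let $G$ be a finite abelian group with $|G|\ge N^r$. Given query access to a list of $N$ elements of $G$, deciding whether the elements at some $r$ distinct positions sum to zero takes $\Omega(N^{r/(r+1)})$ quantum queries.
\end{lemma}

The last tool is the block sensitivity bound.

\begin{lemma}[\cite{Nis91}]\label{lem:bs}
Suppose a legal input $T$ has $b$ pairwise disjoint sets of edges such that reversing any one set gives a legal input that shares no correct answer with $T$. Then every randomized algorithm makes at least $b/3$ queries.
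\end{lemma}

Indeed, on input $T$ the algorithm must touch each of the sets with probability at least $1/3$.

\section{Query Complexity Lower Bounds for Solutions and Their Winners}\label{sec:lb}

\subsection{All Neutral Smith-Consistent Solutions}

We begin with a deterministic bound that uses nothing about a solution beyond two axioms. It applies the counting argument of Rivest and Vuillemin~\cite{RV76} to the edges between two rotational tournaments.

\begin{theorem}\label{thm:all}
Let $f$ be neutral and Smith-consistent, and let $p\le n/2$ be an odd prime. Every deterministic algorithm that computes $f$ on $n$ vertices makes at least $p^2$ queries, even if the top cycle is promised to have at most $2p$ vertices. In particular, computing $f$ on all tournaments takes at least $(1/4-o(1))n^2$ deterministic queries.
\end{theorem}

\begin{proof}
Take rotational tournaments on $A=\{a_i:i\in\mathbb Z_p\}$ and $B=\{b_j:j\in\mathbb Z_p\}$. For $x\in\{0,1\}^{\mathbb Z_p\times\mathbb Z_p}$, let $a_i\to b_j$ exactly when $x_{ij}=1$, and pad to obtain $T_x$. Put $\chi(x)=1$ if $f(T_x)\subseteq A$, and $\chi(x)=0$ otherwise. Smith-consistency gives $\chi(\one)=1$ and $\chi(\zero)=0$.

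The group $\mathbb Z_p\times\mathbb Z_p$ acts on the strings $x$ by rotating $A$ and $B$ independently. This preserves $|x|$, and by neutrality it preserves $\chi(x)$. The only fixed strings are $\zero$ and $\one$, and all other orbits have size divisible by $p$. Hence
\[
\sum_x(-1)^{|x|}\chi(x)\equiv-1\pmod p .
\]
Suppose that on every $T_x$ the algorithm leaves some edge between $A$ and $B$ unqueried. Its transcripts then partition the strings into subcubes of positive dimension on which $\chi$ is constant. Each such subcube contributes zero to the sum, a contradiction. For the last claim, the prime number theorem gives a prime $p\le n/2$ with $p=(1/2-o(1))n$.
\end{proof}

Neither axiom can be dropped. The winner of a fixed knockout bracket lies in the top cycle and is found with $n-1$ queries. The set of Condorcet non-losers is neutral and is found with fewer than $2n$ queries~\cite{MD24}.

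\subsection{The Slater Set}

A \emph{block} is a set of vertices that induces a transitive subtournament and such that each outside vertex beats all of it or none of it. The next lemma is Conitzer's observation~\cite{Con06}, in a form that keeps track of the first vertex.

\begin{lemma}\label{lem:block}
Let $X$ be a block. In any Slater order, moving all of $X$, in its transitive order, to the position of the earliest vertex of $X$ gives another Slater order.
\end{lemma}

\begin{proof}
For $v\in X$, let $c(v)$ count the backward edges between $v$ and $V\setminus X$. At least $\sum_{v\in X}c(v)$ backward edges touch $X$. After moving $X$, in transitive order, to the position of $v$, exactly $|X|c(v)$ backward edges touch $X$, and the other edges are unaffected. Optimality gives $|X|\min_v c(v)\ge\sum_v c(v)$. So all $c(v)$ are equal, and no such move increases the cost.
\end{proof}

We use three large blocks that form a cycle. Two of their rotations compete for the optimum, and they place two smaller sets $A$ and $B$ in opposite orders.

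\begin{theorem}\label{thm:slater}
Finding a vertex of the Slater set requires $\Omega(n^2)$ quantum queries.
\end{theorem}

\begin{proof}
Let $t$ be odd, $N=5t^2$, $M=10t$, and $x\in\{0,1\}^{t\times5t}$. The tournament $T_x$ has $39t$ vertices, in five sets with $|X|=|Y|=|Z|=M$, $|A|=4t$, and $|B|=5t$. Each set induces a fixed transitive tournament, and
\[
X\to Y\to Z\to X,\qquad Y\cup Z\to A\to X,\qquad X\cup Y\to B\to Z .
\]
Write $B=\{b_j:j\in[5t]\}$. A fixed set of $2t$ vertices of $A$ beats all of $B$. The other vertices of $A$ are $a_i,a_i'$ for $i\in[t]$; both beat $b_j$ if $x_{ij}=1$, and both lose to it otherwise. Thus $10t^2+2|x|$ edges go from $A$ to $B$, and $10t^2-2|x|$ go from $B$ to $A$. With each set listed in transitive order, the orders $XYBZA$ and $YZAXB$ have costs
\begin{align*}
c_1&=M^2+4tM+10t^2+2|x|=150t^2+2|x|,\\
c_2&=M^2+5tM+10t^2-2|x|=160t^2-2|x|.
\end{align*}

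Take any Slater order. Applying Lemma~\ref{lem:block} to $X$, $Y$, and $Z$ in turn makes all three contiguous, and does not change which of the five sets contains the first vertex. If the three blocks do not appear as a rotation of $XYZ$, the cost is at least $2M^2>c_2$. So they appear as a rotation.

A vertex of $A\cup B$ is in \emph{slot} $s\in\{0,1,2,3\}$ if exactly $s$ of these blocks precede it. The table lists its backward edges with $X\cup Y\cup Z$, in units of $M$, for slots $0,1,2,3$.
\[
\begin{array}{c|cc}
\text{rotation}&\text{vertex of }A&\text{vertex of }B\\\hline
XYZ&2,\,3,\,2,\,1&2,\,1,\,0,\,1\\
YZX&2,\,1,\,0,\,1&2,\,1,\,2,\,1\\
ZXY&2,\,1,\,2,\,1&2,\,3,\,2,\,1
\end{array}
\]
Every vertex of $A\cup B$ occupies a slot with the smallest entry. Otherwise, moving it to such a slot would save at least $M=10t$ of these edges and create fewer than $9t$ backward edges inside $A\cup B$. There are three cases.
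\begin{itemize}
\item For $XYZ$, the set $B$ is in slot $2$ and $A$ is in slot $3$. The order starts in $X$ and costs at least $c_1$.
\item For $YZX$, the set $A$ is in slot $2$ and each $b\in B$ is in slot $1$ or $3$. Since $b$ loses to at least half of $A$, in either slot it has at least $|D(b)\cap A|$ backward edges with $A$. The order starts in $Y$ and costs at least $c_2$.
\item For $ZXY$, the cost is at least $M^2+9tM=190t^2>c_2$, which is impossible.
\end{itemize}
Now $c_1-c_2=4(|x|-N/2)$, which is nonzero because $N$ is odd. So the Slater set is contained in $X$ if $|x|<N/2$, and in $Y$ otherwise. Lemma~\ref{lem:amb} gives the bound $\Omega(N)=\Omega(n^2)$.
\end{proof}

\subsection{The Markov Set}

Stationary probabilities are not linear in the edges. We therefore first extend the majority bound to functions in which all bits have comparable effects.

\begin{lemma}\label{lem:robust}
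Fix $C\ge1$. Let $\Phi:\{0,1\}^N\to\mathbb R$ satisfy $\Phi(\zero)\le-N/4$ and $\Phi(\one)\ge N/4$. Suppose that changing any $0$ of any string to $1$ increases $\Phi$ by an amount in $[1,C]$. Then determining the sign of $\Phi(x)$, under the promise $\Phi(x)\ne0$, takes $\Omega(N)$ quantum queries.
\end{lemma}

\begin{proof}
For every string $x$, including those with $\Phi(x)=0$, let $\alpha(x)$ be the probability that a given algorithm answers ``positive''. Let $Z=\{x:|\Phi(x)|\le C\}$. A \emph{chain} goes from $\zero$ to $\one$ by changing one $0$ to $1$ at each step. It has at most $2C+1$ points in $Z$.

On any chain, the last negative point and the first positive point lie in $Z$, and they have $\alpha\le1/3$ and $\alpha\ge2/3$ respectively. At most one point lies between them, and it has $\Phi=0$. So for some $\beta\in\{1/3,1/2\}$, the chain takes a step from
\[
X=\{x\in Z:\alpha(x)\le\beta\}\quad\text{to}\quad Y=\{x\in Z:\alpha(x)\ge\beta+1/6\}.
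\]
Fix a $\beta$ that works for at least half of the chains. A constant number of runs of the algorithm distinguishes $X$ from $Y$ with bounded error.

Let $X_j$ and $Y_j$ be the sets of strings of weight $j$ in $X$ and $Y$. Let $e_j$ count the pairs in $X_j\times Y_{j+1}$ at distance one, and put $t_j=\binom Nj(N-j)=\binom N{j+1}(j+1)$. Taking expectations over a uniformly random chain gives
\[
\sum_{j<N}\frac{e_j}{t_j}\ge\frac12,
\qquad
\sum_{j<N}\frac{(N-j)|X_j|+(j+1)|Y_{j+1}|}{t_j}\le2C+1 .
\]
Hence some $j$ has $e_j>0$ and $(4C+2)e_j\ge(N-j)|X_j|+(j+1)|Y_{j+1}|$. By the hypotheses on $\Phi$, every string in $Z$ has at least $N/(4C)-1$ ones and at least that many zeros. Therefore
\[
e_j\ge\delta\,(|X_j|+|Y_{j+1}|),\qquad\text{where }\delta=\frac{N/(4C)-1}{4C+2}.
\]
In the bipartite graph formed by these $e_j$ pairs, repeatedly delete vertices of degree less than $\delta$. This cannot remove all the edges, so a nonempty subgraph of minimum degree at least $\delta$ remains. Apply Lemma~\ref{lem:amb} to its two sides.
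\end{proof}

The next lemma supplies the function to which we apply this. Let $A=\{a_1,\dots,a_m\}$, $B=\{b_1,\dots,b_m\}$, and $W=A\cup B$. For $x\in\{0,1\}^{m\times m}$, define a tournament $W_x$ on $W$ as follows: $a_i\to a_j$ and $b_i\to b_j$ for $i<j$, and $a_i\to b_j$ exactly when $x_{ij}=1$. Let $K_x$ be the $W\times W$ matrix given by
\[
(K_xh)(y)=\sum_{y'\in W:\ y'\to y}\big(h(y')-h(y)\big).
\]
Put $\rho=8m+1$, and let $\varphi$ be the vector equal to $1$ on $A$ and $-1$ on $B$.

\begin{lemma}\label{lem:resolvent}
The inverse $H_x=(\rho I-K_x)^{-1}$ exists, and $|\varphi^\top H_x\varphi|\le1/4$. The function $F(x)=\one^\top H_x\varphi$ satisfies $F(\zero)=-F(\one)$. Changing a $0$ of $x$ to $1$ increases $F$ by an amount in $[\gamma,4\gamma]$, where $\gamma=4/(3\rho^2)$.
\end{lemma}

\begin{proof}
Looking at a coordinate where $|h|$ is largest shows that $\|(\rho I-K_x)h\|_\infty\ge\rho\|h\|_\infty$ for every $h$. So $H_x$ exists, and $h=H_x\varphi$ has $\|h\|_\infty\le1/\rho$. Thus $|\varphi^\top h|\le2m/\rho\le1/4$. Exchanging each $a_i$ with $b_i$ turns $W_{\zero}$ into $W_{\one}$ and $\varphi$ into $-\varphi$, which gives $F(\zero)=-F(\one)$.

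Let $x'$ be obtained from $x$ by replacing $b\to a$ with $a\to b$, where $a\in A$ and $b\in B$. Put $z^\top=\one^\top H_{x'}$. The vector $(K_{x'}-K_x)h$ equals $h(a)-h(b)$ at both $a$ and $b$, and is zero elsewhere. Since $H_{x'}-H_x=H_{x'}(K_{x'}-K_x)H_x$,
\[
F(x')-F(x)=\big(z(a)+z(b)\big)\big(h(a)-h(b)\big).
\]

We have $\rho h=\varphi+K_xh$ and $\|K_xh\|_\infty\le4m/\rho\le1/2$. Together with $\|h\|_\infty\le1/\rho$, this gives $h(a)-h(b)\in[1/\rho,2/\rho]$.

Similarly, $\rho z^\top=\one^\top+z^\top K_{x'}$, and the absolute values in each column of $K_{x'}$ sum to $2m-1\le\rho/4$. It follows first that $\rho\|z\|_\infty\le4/3$, and then that $|\rho z(y)-1|\le1/3$ for all $y$. Hence $z(a)+z(b)\in[4/(3\rho),8/(3\rho)]$. Multiplying the two ranges completes the proof.
\end{proof}

\begin{theorem}\label{thm:markov}
Finding a vertex of the Markov set requires $\Omega(n^2)$ quantum queries.
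\end{theorem}

\begin{proof}
Extend $W_x$ to a tournament $T_x$ on $18m+2$ vertices. Add two sets $R,S$ of $8m$ vertices each, with fixed internal edges, and two vertices $u,v$. Set
\[
R\to W\to S\to R,\qquad A\to u\to B,\qquad B\to v\to A,\qquad \{u,v\}\to R\cup S,\qquad u\to v .
\]
Let $\pi$ be the distribution in~\eqref{eq:balance}. Put $\mu=\pi(u)+\pi(v)$ and $\Delta=\pi(u)-\pi(v)$.

\emph{Only $u$ and $v$ can win.} Equation~\eqref{eq:balance} is equivalent to
\begin{equation}\label{eq:balance2}
(|\overline D(y)|+1)\,\pi(y)=1-\pi(\overline D(y)).
\end{equation}
For $y=u$ it gives $1=(m+1)\pi(u)+\pi(A)\le(2m+1)\max_y\pi(y)$. Every $y\notin\{u,v\}$ has at least $2m+2$ dominators, so $\pi(y)\le1/(2m+3)$, and $y$ is not a winner.

\emph{The total masses do not depend on $x$.} Summing~\eqref{eq:balance} over $R$, over $S$, and over $\{u,v\}$ gives
\[
(8m+2)\pi(R)=8m\,\pi(W),\quad(2m+2)\pi(S)=8m\,\pi(R),\quad m\mu=\pi(W)+2\pi(R)+2\pi(S).
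\]
Since the total mass is one, these equations determine positive values of $\pi(W)$, $\pi(R)$, $\pi(S)$, and $\mu$ that are independent of $x$. They also give $\pi(W)\le2\pi(R)\le\pi(S)$, and so $m\mu\le4\pi(S)$. Thus $s=\pi(S)+\mu/2$ and $\theta=\mu/s$ are independent of $x$, and $0<\theta\le4/m$.

\emph{The winner reveals the sign of $F(x)-\theta$.} Each $y\in W$ has exactly $\rho$ dominators outside $W$. The vertices outside $W$ that it beats have total mass $s+\varphi(y)\Delta/2$. So on $W$, equation~\eqref{eq:balance} reads
\[
(\pi|_W)^\top(\rho I-K_x)=s\one^\top+\tfrac\Delta2\varphi^\top .
\]
Multiplying on the right by $H_x\varphi$ gives $\pi(A)-\pi(B)=sF(x)+\frac\Delta2\varphi^\top H_x\varphi$. At $u$ and $v$, equation~\eqref{eq:balance2} says
\[
(m+1)\pi(u)=1-\pi(A),\qquad(m+2)\pi(v)=1-\pi(B)-\pi(u).
\]
Subtracting gives $(m+1)\Delta=\mu-(\pi(A)-\pi(B))$. Therefore
\[
\Big(m+1+\tfrac12\varphi^\top H_x\varphi\Big)\Delta=s\big(\theta-F(x)\big).
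\]
The coefficient of $\Delta$ is positive by Lemma~\ref{lem:resolvent}. So the Markov set is $\{u\}$ if $F(x)<\theta$, and $\{v\}$ if $F(x)>\theta$.

Finally, let $N=m^2$. Lemma~\ref{lem:resolvent} gives $F(\one)=-F(\zero)\ge N\gamma/2$. Since $N\gamma\ge4/243$ and $\theta\le4/m$, we have $\theta\le N\gamma/4$ for large $m$. Hence $\Phi=(F-\theta)/\gamma$ satisfies the hypotheses of Lemma~\ref{lem:robust} with $C=4$, and $\Omega(m^2)=\Omega(n^2)$ queries are needed.
\end{proof}

\subsection{The Bipartisan Set}

Call a weighting $w$ of the vertices of a tournament \emph{balanced} if it is strictly positive and $\sum_uw(u)g(u,v)=0$ for every vertex $v$. Tournaments with such a weighting are the positive tournaments of Fisher and Ryan~\cite{FR95}. The following elementary way of extending them is in the spirit of their work. We will use it to do arithmetic with the weights.

\begin{lemma}\label{lem:pair}
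Let $w$ be a balanced weighting of a tournament $H$, and let $\eps:V(H)\to\{\pm1\}$ satisfy $\omega:=\sum_u\eps(u)w(u)>0$. Add two vertices $s,s'$ with $s\to s'$, and with $g(u,s)=\eps(u)$ and $g(u,s')=-\eps(u)$ for all $u\in V(H)$. Then giving both new vertices weight $\omega$ extends $w$ to a balanced weighting.
\end{lemma}

\begin{proof}
At an old vertex, the contributions of $s$ and $s'$ cancel. The sum at $s$ is $\omega-\omega$, and the sum at $s'$ is $-\omega+\omega$.
\end{proof}

We call $\{s,s'\}$ a \emph{pair}, and we call the total weight of a set its \emph{mass}. By choosing $\eps$ to be $(1,1)$, $(1,-1)$, or $(-1,-1)$ on an earlier pair, we let its mass enter $\omega$ with \emph{coefficient} $1$, $0$, or $-1$.

\begin{lemma}\label{lem:core}
For $L=3^t$ there is a tournament on $2t+1$ vertices with a balanced weighting $w$ of mass $L$ such that every odd integer in $[-L,L]$ equals $\sum_u\eps(u)w(u)$ for some choice of signs $\eps$.
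\end{lemma}

\begin{proof}
Start with one vertex of weight $1$, and apply Lemma~\ref{lem:pair} $t$ times with $\eps\equiv1$. The pairs have masses $2\cdot3^i$ for $0\le i<t$. The signed sums are $\pm1+2\sum_ic_i3^i$ with $c_i\in\{-1,0,1\}$. By balanced ternary expansion, $\sum_ic_i3^i$ takes every integer value of absolute value at most $(L-1)/2$.
\end{proof}

Let $m$ be a positive multiple of $4$. Put $\sigma_i=1$ for $i\le m/2$, and $\sigma_i=-1$ for $m/2<i\le m$. A matrix $x\in\{\pm1\}^{m\times m}$ is \emph{admissible} if $x_{ij}=\sigma_i$ whenever $\sigma_i=\sigma_j$. Its other $m^2/2$ entries are free. The transpose of an admissible matrix is admissible. Since at least half of the entries in column $j$ equal $\sigma_j$, we have
\begin{equation}\label{eq:sign}
\sigma_j\sum_ix_{ij}\ge0\qquad\text{for all }j.
\end{equation}
Let $t$ be the least odd integer with $L=3^t>7m^2$. Then $L\equiv3\pmod4$. The next lemma stores weighted column sums of $x$ in the masses of pairs.

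\begin{lemma}\label{lem:half}
Let $x$ be admissible and $\tau\in\{\pm1\}$. There is a tournament $H(x,\tau)$ with a balanced weighting, consisting of a set $C$ of $2t+1$ vertices and pairs $E_1,\dots,E_m,F_1,\dots,F_m$, in which $C$, $E_i$, and $F_j$ have the respective masses
\[
L,\qquad P_i=L+1-2\tau\sigma_i,\qquad Q_j=P_j+\sigma_j\sum_ix_{ij}P_i .
\]
The two vertices of each pair have equal weight, and each edge depends on at most one entry of $x$.
\end{lemma}

\begin{proof}
Let $C$ be the tournament of Lemma~\ref{lem:core}. Each $P_i/2$ is an odd integer in $[1,L]$. Add $E_1,\dots,E_m$ by Lemma~\ref{lem:pair}. For $E_i$, use signs on $C$ with signed sum $P_i/2$, and coefficient $0$ on $E_1,\dots,E_{i-1}$. Then $E_i$ has mass $P_i$.

Next add $F_1,\dots,F_m$. For $F_j$, use signs on $C$ with signed sum $P_j/2$, coefficient $0$ on $F_1,\dots,F_{j-1}$, and coefficient
\[
\frac{\sigma_jx_{ij}+(-1)^i}{2}\in\{-1,0,1\}
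\]
on $E_i$. We have $\sum_i(-1)^iP_i=0$, because $P_i$ is constant on each half of $[m]$ and the halves have even length. So $\omega=Q_j/2$. This is positive, since~\eqref{eq:sign} and $|P_i-L|\le3$ give $Q_j\ge L-1-3m>0$. The only edges that depend on $x$ are those between $E_i$ and $F_j$, and they depend only on $x_{ij}$.
\end{proof}

We now join two such tournaments so that the stored sums cancel against the actual row and column sums of $x$. Only the total of all entries is left to decide which side wins.

\begin{theorem}\label{thm:bp}
Finding a vertex of the bipartisan set requires $\Omega(n^2)$ quantum queries.
\end{theorem}

\begin{proof}
Let $x$ be admissible, and put $S=\sum_{i,j}x_{ij}$. The fixed entries cancel, so $S$ is the sum of the $m^2/2$ free entries, and it is even.

Let $A$ be a copy of $H(x,1)$, with weighting $w$, parts $C,E_i,F_i$, and masses $L,P_i,Q_i$. Let $B$ be a disjoint copy of $H(x^\top,-1)$, with weighting $w'$, parts $C',E'_j,F'_j$, and masses $L,P'_j,Q'_j$. Thus
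\[
P_i=L+1-2\sigma_i,\qquad P'_j=L+1+2\sigma_j,\qquad Q'_i=P'_i+\sigma_i\sum_jx_{ij}P'_j .
\]
Form $T_x$ on $A\cup B$ using the following table, in which $\delta_{ij}$ is $1$ if $i=j$ and $0$ otherwise.
\[
\begin{array}{c|ccc}
&C'&E'_j&F'_j\\\hline
C&1&\sigma_j&\sigma_j\\
E_i&\sigma_i&x_{ij}&-\sigma_i\delta_{ij}\\
F_i&\sigma_i&-\sigma_i\delta_{ij}&0
\end{array}
\]
An entry $\pm1$ is the value of $g(u,v)$ for all $u$ in the row part and $v$ in the column part. An entry $0$ occurs only between two pairs, and there we orient the four edges as a directed $4$-cycle. Since the vertices of a pair have equal weight, these edges contribute zero to all the sums below. The tournament has $8m+O(\log m)$ vertices, and each edge depends on at most one entry of $x$.

Suppose $S\ge0$. For $v\in B$, the sum $\sum_{u\in A}w(u)g(u,v)$ equals
\begin{align*}
&\sigma_j(L-P_j)=2-\sigma_j&&\text{if }v\in F'_j,\\
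&\sigma_jL+\sum_ix_{ij}P_i-\sigma_jQ_j=\sigma_j(L-P_j)=2-\sigma_j&&\text{if }v\in E'_j,\\
&L+\sum_i\sigma_i(P_i+Q_i)=L-4m+\sum_{i,j}x_{ij}P_i&&\text{if }v\in C'.
\end{align*}
The last line uses $\sum_i\sigma_iP_i=-2m$, and its value is at least $L(1+S)-4m-3m^2>0$. So the sum is positive for all $v\in B$. It is zero for all $v\in A$, because $w$ is balanced. Hence $w$, normalized and extended by zero, is the distribution that defines the bipartisan set, and that set is $A$.

Suppose instead that $S\le-2$. For $u\in A$, the sum $\sum_{v\in B}g(u,v)w'(v)$ equals
\begin{align*}
&\sigma_i(L-P'_i)=-2-\sigma_i&&\text{if }u\in F_i,\\
&\sigma_iL+\sum_jx_{ij}P'_j-\sigma_iQ'_i=\sigma_i(L-P'_i)=-2-\sigma_i&&\text{if }u\in E_i,\\
&L+\sum_j\sigma_j(P'_j+Q'_j)=L+4m+\sum_{i,j}x_{ij}P'_j&&\text{if }u\in C.
\end{align*}
The last value is at most $L(1+S)+4m+3m^2<0$. So $\sum_{v\in B}w'(v)g(v,u)$ is positive for all $u\in A$ and zero for all $u\in B$, and the bipartisan set is $B$.

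Any one winner therefore reveals whether at least half of the free entries equal $1$. Lemma~\ref{lem:amb} gives the bound $\Omega(m^2)=\Omega(n^2)$.
\end{proof}

\subsection{The Banks Set}

One Banks winner is easy to find, but the whole set admits no polynomial quantum speedup. We express the problem of Lemma~\ref{lem:ksum} by pairwise conflicts. We then encode the conflicts in a layered tournament, of the kind that Brandt et al.~\cite{BFHM10} use to prove NP-hardness.

\begin{theorem}\label{thm:banks}
For every fixed $\eps>0$, deciding whether a given vertex belongs to the Banks set requires $\Omega(n^{2-\eps})$ quantum queries.
\end{theorem}

\begin{proof}
Fix $r\ge2$, and let $d=\lceil2r\log_2m\rceil$. The input is a list of $m^2$ elements $z_{ij}\in\mathbb Z_2^d$, for $i,j\in[m]$. We introduce the following variables and conflicts between their values.
\begin{itemize}
\item For $s\in[r]$, variables $I_s,J_s\in[m]$. These name $r$ positions.
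\item For $s\in[r]$ and $\ell\in[d]$, a variable $U_{s\ell}\in[m]\times\{0,1\}$. Its value $(i,c)$ conflicts with $I_s=i'$ for all $i'\ne i$. It also conflicts with $J_s=j$ whenever bit $\ell$ of $z_{ij}$ differs from $c$.
\item For $\ell\in[d]$, a variable ranging over the strings of even weight in $\{0,1\}^r$. A value conflicts with $U_{s\ell}=(i,c)$ whenever its bit $s$ differs from $c$.
\item For $s<s'$, a variable ranging over $\{\text{row},\text{column}\}\times[m]$. The value $(\text{row},i)$ conflicts with $I_s=i'$ for all $i'\ne i$, and with $I_{s'}=i$. The value $(\text{column},j)$ has the corresponding conflicts with $J_s$ and $J_{s'}$.
\end{itemize}
The second group copies the bits of the chosen elements, the third checks that they sum to zero, and the fourth checks that the positions are distinct. So a conflict-free assignment exists exactly when the elements at some $r$ distinct positions sum to zero. There are $O(m\log m)$ values in total, and each conflict depends on at most one input bit.

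Create one \emph{layer} for each variable, with one vertex for each value. Arrange these layers in a line, and insert a one-vertex layer between each two consecutive ones. Direct edges from earlier layers to later layers, but reverse the edge between any two conflicting values. Add a vertex $v$ that beats all layers. For every layer, including the inserted ones, add a \emph{guard} that beats $v$ and all other layers, and loses to its own layer. Fix the remaining edges arbitrarily.

A conflict-free assignment, together with the inserted vertices and $v$, forms a transitive set with top vertex $v$. Only guards beat $v$, and no guard beats this whole set. So $v$ is the top of every maximal transitive extension, and it is a Banks winner.

Conversely, suppose $v$ is the top of a maximal transitive set. This set contains no guard. It meets every layer, since otherwise the guard of a missed layer could be added on top. It contains no two conflicting values, since they would form a $3$-cycle with an inserted vertex between their layers. So it contains a conflict-free assignment.

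The tournament has $O(m\log m)$ vertices. Lemma~\ref{lem:ksum} now gives the lower bound $\Omega\big((n/\log n)^{2r/(r+1)}\big)$. Choose $r$ with $2/(r+1)<\eps$.
\end{proof}

\section{Tight Results for Tournaments with Small Top Cycle}\label{sec:small}

Throughout this section, the algorithm is given $k\in[n]$ and is promised that $|\TC(T)|\le k$. Tree selection~\cite{Knu98} is normally used on linear orders, but it also isolates the top cycle of an arbitrary tournament.

\begin{theorem}\label{thm:ub}
Under the promise $|\TC(T)|\le k$, a deterministic algorithm finds $\TC(T)$ and all edges inside it with at most
\[
n-1+(k-1)\lceil\log_2n\rceil+\binom k2=O(n+k^2)
\]
queries. It therefore computes every solution with $f(T)=f(T[\TC(T)])$, including the seven solutions.
\end{theorem}

\begin{proof}
Put the vertices at the leaves of a binary tree of depth $\lceil\log_2n\rceil$, and play a knockout competition with $n-1$ queries. Remove the winner from its leaf and replay the matches on the path from that leaf to the root; a vertex without an opponent advances for free. This produces a new winner with at most $\lceil\log_2n\rceil$ queries. Continue until a set $X$ of $k$ winners has been produced, and then query all edges inside $X$.

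A vertex of $\TC(T)$ can lose only to another vertex of $\TC(T)$. So as long as some leaf holds a vertex of $\TC(T)$, the winner belongs to $\TC(T)$. The promise gives $\TC(T)\subseteq X$. The set $\TC(T)$ is dominant in $T[X]$, and a proper subset of it that was dominant in $T[X]$ would also be dominant in $T$. Hence $\TC(T)=\TC(T[X])$, which the algorithm knows.

Finally, $k\le(n+k^2)/(2\sqrt n)$, so $k\log n=o(n+k^2)$. The claim about the seven solutions follows from Lemma~\ref{lem:tc}.
\end{proof}

The promise is essential. Without it, a deterministic algorithm that outputs a top cycle of size $k$ must have queried all $k(n-k)$ edges leaving it, since reversing any one of them destroys its dominance. With the promise, Theorem~\ref{thm:ub} is optimal.

\begin{theorem}\label{thm:lb}
The following hold under the promise $|\TC(T)|\le k$.
\begin{enumerate}
\item[(a)] Computing any neutral Smith-consistent solution takes $\Omega(n+k^2)$ deterministic queries.
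\item[(b)] Computing any of the seven solutions takes $\Omega(n+k^2)$ randomized queries. The same holds for finding one Slater, Markov, or bipartisan winner.
\item[(c)] The deterministic query complexity of the Copeland, Slater, and Markov sets is $(1+o(1))(n+k^2/2)$ as $n\to\infty$, uniformly in $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a transitive tournament. For each vertex $y$ other than the top one, reversing all edges into $y$ makes $y$ the Condorcet winner. These $n-1$ edge sets are disjoint, and all the tournaments involved have a top cycle of size one. By Lemma~\ref{lem:bs}, finding even one winner of a Smith-consistent solution takes $(n-1)/3$ randomized queries. For (a) and (b), it remains to prove the bound $\Omega(k^2)$ for large $k$.

(a) Apply Theorem~\ref{thm:all} with a prime $p\in[k/4,k/2]$.

(b) It suffices to pad hard instances on at most $k$ vertices. Theorems~\ref{thm:slater}, \ref{thm:markov}, and~\ref{thm:bp} supply these for one Slater, Markov, or bipartisan winner. For each other solution, we give a tournament with $\Omega(k^2)$ edges, each of whose reversals changes the solution, and apply Lemma~\ref{lem:bs}.

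For the Copeland set and the top cycle, the instances of~\cite{MD24} suffice. Reversing any edge of a rotational tournament changes its Copeland set. If $A\to B$ and $A$ is rotational, then reversing any edge between $A$ and $B$ changes the top cycle.

For the uncovered and Banks sets, take $\{v\}\to Y\to Z\to\{v\}$, where $Y$ and $Z$ are transitive and have $\lfloor(k-1)/2\rfloor$ vertices each. Let $z$ be the top vertex of $Z$. Each $b\in Z\setminus\{z\}$ has $D(b)\subseteq D(z)$, so it lies in neither solution. Now reverse one edge $y\to b$ with $y\in Y$. The set $\{b,v,y\}$ becomes transitive with top vertex $b$. No vertex beats all three, because only vertices of $Z$ beat $v$, and among them only $b$ beats $y$. So $b$ enters the Banks set, and hence the uncovered set.

(c) Let $k'$ be the largest odd integer at most $k$. On $k'$ vertices, each of these three solutions has deterministic query complexity $\binom{k'}2$~\cite[Theorem 3.1]{MD24}. So on some padded $k'$-vertex tournament, the algorithm queries all $\binom{k'}2$ original edges. In the same run, every added vertex must lose a queried edge. Otherwise the answers would be consistent with that vertex being a Condorcet winner, and the output would be wrong on that legal input. These $n-k'$ edges are distinct, so the algorithm makes at least
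\[
n-k'+\binom{k'}2=n+\frac{k^2}2-O(k)
\]
queries. Since $k\log n=o(n+k^2)$, this matches Theorem~\ref{thm:ub} up to a factor $1+o(1)$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

For the Slater, Markov, and bipartisan sets, the quadratic cost remains even when one asks for a single winner, allows errors, and queries in superposition. Deterministically, it applies to computing every neutral solution contained in the top cycle. A promise that the top cycle has at most $k$ vertices reduces the deterministic and randomized cost of the seven solutions to $\Theta(n+k^2)$.

Theorem~\ref{thm:all} concerns deterministic algorithms only, and we do not know whether every neutral Smith-consistent solution needs $\Omega(n^2)$ randomized queries. In the quantum model, it remains to remove the $\eps$ from Theorem~\ref{thm:banks}, and to close the gap between $\Omega(n^{3/2})$~\cite{AK26} and $O(n^2)$ for the uncovered set. We also leave open the cost of finding one vertex of the minimal covering set or of the tournament equilibrium set.

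\end{document}
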